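# REPAIRING, LOCATING, AND CERTIFYING DRIFT: THE LABEL COMPLEXITY OF INHERITING MULTICALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a model update, confidence scores derived from the earlier model may remain multicalibrated outside a small drift region. How many labels does this save, compared with the $\widetilde\Theta(\varepsilon^{-3})$ needed to reach multicalibration error $\varepsilon$ from scratch? We determine the answer up to powers of $\log(1/\varepsilon)$, for binary outcomes, i.i.d. data, expected calibration error, polynomially many groups, and possibly randomized outputs. Suppose the inherited predictor has error at most $\alpha\le\varepsilon/8$ outside one of $N\ge2$ listed regions, and that region has mass at most $\rho$, where $\rho$ exceeds a constant multiple of $\varepsilon$. The minimax number of labels is

$$\min\left\{\frac1{\varepsilon^3},\ \ \frac{\rho^2}{\varepsilon^3}+\frac{\log N}{\varepsilon^2}+\frac{\sqrt{\rho\log N}}{\varepsilon^{5/2}}+\frac{\rho\,\alpha^2}{\varepsilon^5}\right\}.$$

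If the region is known, the cost is $\rho^2/\varepsilon^3$. If the candidates may use different predictors, or if the output must be certified, then $1$ replaces $\rho$ in the last two terms. For a short list and $\alpha=\varepsilon/8$, repairing drift therefore costs $\rho^2/\varepsilon^3$, locating it costs $\rho/\varepsilon^3$, and certifying the result costs $1/\varepsilon^3$. The lower bounds hold against all learners, even with unlimited unlabeled data.

## 1 INTRODUCTION

Labels are often the main expense of calibration. A predictor is *multicalibrated* if it is calibrated on every group in a given family (Hébert-Johnson et al., 2018). Reaching expected calibration error $\varepsilon$ on polynomially many groups takes $\widetilde\Theta(\varepsilon^{-3})$ labels (Collina et al., 2026a). Paying this price after every round of fine-tuning seems wasteful when an update affects few inputs.

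Anonymous (2027) proposes *selective inheritance* as a remedy. Their method, A-PAIR, derives an *anchor* from the earlier model and lists candidate *stable regions*. It audits the anchor on each region, keeps it on the largest one that passes, and repairs the remaining *drift region* with labels. They prove a gain in Brier risk over cellwise refitting when the input space has finitely many cells and the anchor is pointwise correct off the drift region. A more general result of theirs allows an anchor that is valid only in the audited moments, provided those moments vanish exactly and the label probability is constant on each of finitely many drift cells. These results leave open the best possible saving, the effect of an imperfect anchor, and whether the cost of the audit is necessary.

We answer these questions for multicalibration, with no assumption on the form of the label probabilities. The answer depends on what the learner is told. Repair alone is cheap. However, validity on a region does not pass to its subregions, so a learner who is unsure of the region cannot simply repair every suspect input. Deciding between even two regions can cost polynomially more than repairing either.

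- **Matching bounds for selective inheritance.** For anchor error at most $\varepsilon/8$, we find the label complexity of four problems up to powers of $\log(1/\varepsilon)$: known region, unknown region, unknown anchor, and certified output. The first two assume a drift budget $\rho$ above a constant multiple of $\varepsilon$ (Sec. 5.1).
- **An audit that attains them.** Our audit learns its tests on the inputs where two candidate regions differ. It needs neither unlabeled data nor the drift mass (Secs. 4 and 5.2).
- **A limit on model selection.** Suppose one of two given predictors has multicalibration error at most $\varepsilon/8$. Producing any predictor with error $\varepsilon$ still takes $\widetilde\Theta(\varepsilon^{-3})$ labels in the worst case. If one of the two is perfect, it takes $\widetilde\Theta(\varepsilon^{-5/2})$ (Sec. 5.1).
- **A form of calibration that is cheaper to inherit.** For lists of at most $1/\varepsilon$ candidates, an anchor with *root-mean-square* error $\varepsilon/8$ gives the same rates as a perfect one (Sec. 5.3).

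Related work and all proofs are in the appendix.

## 2 Why Repairing Every Suspect Input Is Not Enough

Let $P$ be the law of $(X,Y)\in\mathcal X\times\{0,1\}$, and let $\eta(x):=P(Y=1\mid X=x)$. In the motivating application, $Y$ indicates that the updated model's answer is correct. A predictor $q$ assigns each input a possibly random value in $[0,1]$. Given a finite family $\mathcal G$ of subsets of $\mathcal X$, its multicalibration error on a region $S$ is

$$\mathrm{MC}(q;S):=\max_{g\in\mathcal G}\ \sup_{\phi:[0,1]\to[-1,1]}\mathbb E\big[\mathbf 1_{S\cap g}(X)\,\phi(q(X))\,(Y-q(X))\big].$$

Write $\mathrm{MC}(q):=\mathrm{MC}(q;\mathcal X)$. This is the expected calibration error of the worst group, as in Collina et al. (2026a). Note that $\mathrm{MC}(q)\le\mathrm{MC}(q;S)+\mathrm{MC}(q;S^c)$.

**Proposition 2.1** (No predictor serves both regions)**.** *Let $\mathcal X=\{\mathsf c,\mathsf d\}$ have masses $1-\rho$ and $\rho\le1/2$. Let $\mathcal G=\{\mathcal X\}$ and $0<\gamma\le\rho/2$, and put*

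$$z_1:=\Big(0,\frac1\rho\Big),\qquad z_2:=\Big(-\frac1{1-\rho},\frac1\rho\Big).\tag{2.1}$$

*The anchor $a\equiv1/2$ has zero error on $\{\mathsf c\}$ when $\eta=1/2\pm\gamma z_1$, and zero error on $\mathcal X$ when $\eta=1/2\pm\gamma z_2$. Yet every predictor has $\mathrm{MC}(q)\ge\gamma/2$ under one of these four laws.*

**Interpretation.** Under the first two laws, the disputed point $\mathsf d$ has drifted and spoils the anchor's calibration. Under the other two, its residual cancels that of $\mathsf c$, and removing it creates an error. This conflict cannot occur when validity means pointwise correctness.

**From one conflict to a label cost.** Our lower bounds place a copy of this example, with an independent sign, at each of about $1/\varepsilon$ prediction levels. The groups prevent the learner from merging levels. It must then either learn the signs or discover which kind of law it faces.

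## 3 Candidates and the Four Inheritance Problems

**Candidates.** A *candidate* is a pair $(a,S)$ of an anchor $a:\mathcal X\to[0,1]$ and a stable region $S\subseteq\mathcal X$. It is *$(\alpha,\rho)$-valid* if

$$\mathrm{MC}(a;S)\le\alpha\qquad\text{and}\qquad P(X\notin S)\le\rho.$$

The learner receives $\mathcal G$, a fixed list of at most $N$ candidates, and $n$ independent draws from $P$. The *promise* is that some listed candidate is $(\alpha,\rho)$-valid. Under the promise, the learner must output a predictor with $\mathrm{MC}(q)\le\varepsilon$ with probability at least $2/3$. The output need not resemble any candidate.

**Four problems.**

- *Known region:* $N=1$.
- *Unknown region:* $N\ge2$, and all candidates share one anchor.
- *Unknown anchor:* $N\ge2$, and the list is arbitrary.
- *Certified output:* $N\ge1$, the list is arbitrary, and the promise may fail. The learner may abstain. In addition to the requirement above, under every law it may output a predictor with $\mathrm{MC}(q)>\varepsilon$ with probability at most $1/3$.

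For each problem, $n^\star$ is the least $n$ that suffices for all input spaces, laws, lists, and group families with $|\mathcal G|\le1/\varepsilon$. Allowing a larger fixed power of $1/\varepsilon$ changes only the constants below. We write $\ell:=\log(1/\varepsilon)$ and $L:=\log(2N)$.

## 4 METHOD

**Overview.** We keep A-PAIR's rule of choosing the largest region that passes an audit, and we replace the audit. If an anchor is valid on $S'$ and invalid on $S$, its residual on $S$ is close to the difference between its residuals on the two regions. That difference involves only $S\triangle S'$, so it can be observed with low variance when both drift regions are small. We guess its signs and use them as a test for $S$.

**Data protocol.** We use three independent samples of $m$ labels each, for voting, auditing, and repair. Split $[0,1]$ into $K:=\lceil4/\varepsilon\rceil$ equal bins $B_1,\dots,B_K$. Define the residual vector $r(a,S,g)\in\mathbb R^K$ by

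$$r_b(a,S,g):=\mathbb E\big[\mathbf 1_{S\cap g}(X)\,\mathbf 1\{a(X)\in B_b\}\,(Y-a(X))\big],$$

so that $\|r(a,S,g)\|_1\le\mathrm{MC}(a;S)$. For failure probability $\delta$, put

$$\Lambda:=\log\frac{2N|\mathcal G|}{\varepsilon\delta},\qquad\xi:=2\sqrt{\Lambda/m}.$$

A *reference* is a listed region or the empty set.

**Algorithm 1** Inheritance by paired sign audits

**Require:** the candidates, $\mathcal G$, the parameters $\alpha,\varepsilon,\delta$, and the three samples.

**Step 1: Vote.** For every candidate $(a,S)$, reference $S'$, and group $g$, form a vector $s\in\{-1,0,1\}^K$ as follows. Each voting example with $X\in g\cap(S\triangle S')$ casts an independent $\pm1$ vote in the bin containing $a(X)$. The vote has mean $(\mathbf 1_S(X)-\mathbf 1_{S'}(X))(Y-a(X))$. Let $s_b$ be the sign of the total in bin $b$.

**Step 2: Audit.** Let $\hat r$ be the empirical residual vector on the audit sample. A candidate passes if $\langle\hat r(a,S,g),s\rangle\le\alpha+\xi$ for every reference and group, where $s$ is the corresponding vector from Step 1.

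**Step 3: Select.** Take the passing candidate with the smallest drift mass $\hat\rho$ on the audit sample. Abstain if none passes, or if $C_{\rm rep}\hat\rho^2>m\varepsilon^3$, where $C_{\rm rep}$ is an absolute constant.

**Step 4: Inherit and repair.** On the selected stable region, predict the midpoint of the anchor's bin. On its complement, run the multicalibration learner of Lem. C.1 on the repair sample.

## 5 Theoretical Results

We first state the minimax rates (Sec. 5.1) and the finite-sample guarantee behind them (Sec. 5.2). We then treat root-mean-square validity (Sec. 5.3) and covariate shift (Sec. 5.4).

### 5.1 How many labels does inheritance save?

**Theorem 5.1** (Label complexity of selective inheritance)**.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $0\le\alpha\le\varepsilon/8$, and $0\le\rho\le1$. For the known-region and unknown-region problems, assume also $\rho\ge C\varepsilon$. Then*

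$$c\,\ell^{-9}\,\Psi\ \le\ n^\star\ \le\ C\,\ell\,\Psi .$$

*For a known region, $\Psi=\rho^2/\varepsilon^3$. For the other three problems,*

$$\Psi=\min\Bigg\{\frac1{\varepsilon^3},\ \ \underbrace{\frac{\rho^2}{\varepsilon^3}}_{\text{repair}}+\underbrace{\frac L{\varepsilon^2}+\frac{\sqrt{\kappa L}}{\varepsilon^{5/2}}}_{\text{audit}}+\underbrace{\frac{\kappa\,\alpha^2}{\varepsilon^5}}_{\text{tolerance}}\Bigg\},$$

*where $\kappa=\rho$ for an unknown region, and $\kappa=1$ for an unknown anchor or certified output. The lower bounds hold even if the learner knows the law of $X$.*

Table 1: Rates from Thm. 5.1 for polynomially many candidates, up to powers of $\ell$.

| Problem | Perfect anchor ($\alpha=0$) | Approximate anchor ($\alpha=\varepsilon/8$) |
|---|---|---|
| Known region, $\rho\ge C\varepsilon$ | $\rho^2/\varepsilon^3$ | $\rho^2/\varepsilon^3$ |
| Unknown region, $\rho\ge C\varepsilon$ | $\rho^2/\varepsilon^3+\sqrt\rho/\varepsilon^{5/2}$ | $\rho/\varepsilon^3$ |
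| Unknown anchor or certified output | $\rho^2/\varepsilon^3+1/\varepsilon^{5/2}$ | $1/\varepsilon^3$ |

**Interpretation.** The audit cost is unavoidable even when no certificate is requested. With a perfect anchor, locating the drift costs more than repairing it whenever $\rho\ll\varepsilon^{1/3}$. The lower bound needs only two nested regions, so it applies to threshold families such as A-PAIR's.

The last row limits model selection. Choosing the better of two predictors to within $\varepsilon$ in Brier risk takes $O(\varepsilon^{-2})$ labels. For multicalibration, the case $\rho=0$, $N=2$, $\alpha=\varepsilon/8$ is as hard as starting from scratch, up to logarithms.

Finally, the drift must have some known structure. Once $\log N$ reaches $1/\varepsilon$, the rate is $\varepsilon^{-3}$, even with a perfect anchor and drift mass $C\varepsilon$.

### 5.2 Finite-sample guarantee for paired sign audits

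Put $A(\kappa):=\Lambda\varepsilon^{-2}+\sqrt{\kappa\Lambda}\,\varepsilon^{-5/2}+\kappa\alpha^2\varepsilon^{-5}$.

**Theorem 5.2** (Soundness and success of Alg. 1)**.** *Let $\mathcal G$ be any finite family, $\varepsilon,\delta\in(0,1/2]$, and $0\le\alpha\le\varepsilon/8$. There are absolute constants $C_{\rm rep}$ and $C$ for which each statement below holds with probability at least $1-\delta$.*

*(a) If $m\ge CA(1)$, then under any law the algorithm either abstains or returns a predictor with $\mathrm{MC}(q)\le\varepsilon$.*

*(b) Suppose some candidate is $(\alpha,\rho)$-valid. Let $\kappa=\rho$ if all candidates share an anchor, and $\kappa=1$ otherwise. If $m\ge C(\rho^2\varepsilon^{-3}+A(\kappa))$, then the algorithm returns a predictor with $\mathrm{MC}(q)\le\varepsilon$.*

**Interpretation & practical implication.** The guessed signs may be barely better than chance. They still expose a residual of order $\min\{\varepsilon,\varepsilon^2\sqrt{m/(\kappa K)}\}$ in an invalid candidate. This only has to exceed a constant multiple of $\alpha+\xi$, and solving for $m$ gives $A(\kappa)$. The empty reference supplies the certificate, since every anchor is valid on the empty region. Comparisons with the other listed regions supply the factor $\rho$.

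### 5.3 Root-mean-square validity removes the tolerance term

Define $\mathrm{MC}_2(a;S)$ like $\mathrm{MC}(a;S)$, but take the supremum over all $\phi$ with $\mathbb E[\phi(a(X))^2]\le1$. Then $\mathrm{MC}\le\mathrm{MC}_2$.

**Theorem 5.3** (Inheriting a root-mean-square guarantee)**.** *Assume the conditions of Thm. 5.1 on $\varepsilon$ and $\rho$, and let $N\le1/\varepsilon$. In the promise, replace $\mathrm{MC}(a;S)\le\alpha$ by $\mathrm{MC}_2(a;S)\le\varepsilon/8$. Then all four problems obey the upper and lower bounds of Thm. 5.1 with $\alpha=0$.*

**Interpretation.** The tolerance term comes from anchors whose error is concentrated on a few prediction levels. A root-mean-square guarantee limits this concentration. Such a guarantee is also attainable with $\widetilde O(\varepsilon^{-3})$ labels, by a randomized predictor (Collina et al., 2026a). Our results cover a randomized anchor by treating its seed as part of $X$.

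### 5.4 From source labels to target calibration

**Corollary 5.4** (Covariate shift with a known ratio)**.** *Suppose labels come from a source law with the same $\eta$, and the target-over-source density ratio is known and at most $W$. Measure all errors and masses under the target law. In the worst case over such shifts, the bounds of Thms. 5.1 and 5.3 hold with $\Psi$ replaced by $W\Psi$.*

## 6 Discussion

**When inheritance helps.** With a short list and a small drift region, inheritance gives a polynomial saving if the region is known or the candidates share an anchor. Under certification, a polynomial saving in the worst case requires more than a constant-factor margin in expected calibration error. A root-mean-square guarantee with such a margin suffices. This is a reason to calibrate a model in that metric if its scores are to be reused.

**Scope and outlook.** The results are worst-case bounds with unoptimized constants and logarithms, and we report no experiments. The repair step outputs a randomized predictor. We do not determine the rates for $\varepsilon/8<\alpha<\varepsilon$, nor for the first two problems when $\rho<C\varepsilon$. Estimated density ratios and actively chosen labels are also outside our results.

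## A Related Work

**Multicalibration.** The $\widetilde\Theta(\varepsilon^{-3})$ rate of Collina et al. (2026a) is the case $\rho=1$ of Thm. 5.1, and our known-region rate is a rescaling of it. The new content lies in the other three problems. We borrow their staircase of label means and their dyadic argument against merging levels. Walsh-type groups appear in Collina et al. (2026b). Our repair learner follows Gupta et al. (2022) and Noarov et al. (2025).

Okoroafor (2026) attains the $\varepsilon^{-3}$ rate with an oracle-efficient algorithm. Huang et al. (2026) obtain faster online rates when the label means are simple. Hu et al. (2026) calibrate while competing with the loss of given predictors. Our promise instead concerns the calibration of a given predictor. The exponent $5/2$ appears for a different task, deterministic calibrated multiaccuracy, in a lower bound of Gibbs & Tibshirani (2025).

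**Selective inheritance.** Anchors, stable regions, and coverage-first selection are from Anonymous (2027). Their guarantees concern Brier risk and finite families of residual moments, so they are not formally comparable with Thm. 5.1. The audit behind Thm. 5.3 is a paired version of their block-median quadratic statistic.

**Testing and selection.** Our audit resembles a Scheffé tournament (Devroye & Lugosi, 2001), except that its separating tests must be learned. Weakly learned sign tests are used by Gerber et al. (2023). The square-root dependence on $\rho$ parallels the sample-size tradeoff in likelihood-free testing (Gerber & Polyanskiy, 2024). Lee et al. (2023) find optimal rates for testing calibration under smoothness, and Canonne et al. (2022) find the price of tolerance in distribution testing.

We use random-sign priors as in Ingster & Suslina (2003) and moment matching as in Lepski et al. (1999). Testing lower bounds alone do not prove Thm. 5.1, because a learner might find one predictor that works under both hypotheses. Lem. D.2 rules this out.

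## B Notation and Basic Tools

The letters $c,C$ denote positive absolute constants that may change between occurrences. Besides the inequalities of Hoeffding, Azuma, Chernoff, and Paley–Zygmund, we use three facts.

1. For $H$ experts and $t$ rounds of payoffs in $[-1,1]$, exponential weights has regret at most $\sqrt{2t\log H}$ (Cesa-Bianchi & Lugosi, 2006, Thm. 2.2).
2. A sum of independent variables with sub-Gaussian norms $\sigma_b$ deviates from its mean by more than $C(x\sum_b\sigma_b^2)^{1/2}$ with probability at most $2e^{-x}$ (Vershynin, 2018, Sec. 2.6).
3. A polynomial of degree at most $D$ satisfies Markov's bound $\sup_{[-1,1]}|f'|\le D^2\sup_{[-1,1]}|f|$ (Borwein & Erdélyi, 1995).

*Proof of Prop. 2.1.* The claims about the anchor follow from $z_1(\mathsf c)=0$ and $\mathbb E[z_2]=0$. Let $f_{\mathsf c},f_{\mathsf d}$ be densities of $q(\mathsf c),q(\mathsf d)$ with respect to a common measure. Under $\eta=1/2\pm\gamma z_1$, the residual density at $v$ is $h(v)\pm\gamma f_{\mathsf d}(v)$, where $h$ is the residual density under $\eta\equiv1/2$. Under $\eta=1/2\pm\gamma z_2$, it is $h(v)\pm\gamma(f_{\mathsf d}-f_{\mathsf c})(v)$. The four absolute values sum to at least $2\gamma f_{\mathsf c}(v)$. Integrating proves the claim. □

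## C Upper Bounds

### C.1 Repair on a Fixed Region

**Lemma C.1** (Repair)**.** *Let $R$ be a fixed region of mass $\varrho$. From $m$ draws from $P$, one can construct a predictor such that, with probability at least $1-\delta/4$,*

$$\mathrm{MC}(q;R)\le C\big(\varrho^{2/3}m^{-1/3}+\sqrt{\varrho\Lambda/m}\big).$$

*Proof.* If $m\varrho\le C\Lambda$, use the trivial bound $\varrho$. Otherwise, with probability at least $1-\delta/8$, the number $t$ of draws in $R$ is at least $m\varrho/2$. Condition on $t$ and use only these draws.

Take the grid of spacing $1/k$ on $[0,1]$, where $k=\lceil t^{1/3}\rceil$. Run exponential weights over the $2^{k+1}|\mathcal G|$ pairs $(g,\phi)$, where $\phi$ is a sign function on the grid. The payoff of a pair is $\mathbf 1_g(x)\,\mathbb E_V[\phi(V)(y-V)]$, where $V$ is the current random prediction at $x$.

Let $h(x,v)$ be the current weighted average of $\mathbf 1_g(x)\phi(v)$. Predict $0$ if $h(x,0)\le0$, and otherwise predict $1$ if $h(x,1)\ge0$. In the remaining case, mix two adjacent grid points so that $\mathbb E_V h(x,V)=0$. In every case $\mathbb E_V[h(x,V)(y-V)]\le1/k$ for both values of $y$.

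Output the uniform mixture of the $t$ prediction rules. By the regret bound, Azuma's inequality, and a union bound, its error under $P(\cdot\mid X\in R)$ is at most $1/k+C\sqrt{(k+\Lambda)/t}$ with probability at least $1-\delta/8$. Multiply by $\varrho$. □

### C.2 What the Votes Reveal

**Lemma C.2** (Weak majority)**.** *Let $V$ be a sum of $t\ge1$ independent $\pm1$ variables of mean $\mu\ge0$, and let $x=\mu\sqrt t$. Then $\mathbb E[\mathrm{sign}V]\ge x/(x+400)$.*

*Proof.* The case $\mu=1$ is trivial. If $x\ge2$, Hoeffding's inequality gives $\mathbb E[\mathrm{sign}V]\ge1-2e^{-x^2/2}\ge x/(x+2)$.

Now let $x\le2$. Comparing the probabilities of $v$ and $-v$ shows that

$$\mathbb E[\mathrm{sign}V\mid|V|]=\tanh(|V|\operatorname{artanh}\mu)\ge\tanh(\mu|V|).$$

We have $\mathbb EV^2\ge\max\{t,t^2\mu^2\}$ and $\|V\|_4\le t\mu+2\sqrt t\le3\|V\|_2$. Paley–Zygmund gives $\mathbb P(|V|\ge\sqrt t/2)\ge1/144$. Hence $\mathbb E[\mathrm{sign}V]\ge\tanh(x/2)/144\ge x/400$. □

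**Lemma C.3** (Correlation of the learned signs)**.** *Fix $a,S,S',g$, and let $d=r(a,S,g)-r(a,S',g)$. If $m\ge\Lambda/\varepsilon^2$, then with probability at least $1-e^{-2\Lambda}$ the vector from Step 1 satisfies*

$$\langle d,s\rangle\ge\frac{\|d\|_1^2}{\|d\|_1+\zeta}-C\xi,\qquad\zeta:=600\sqrt{\frac{K\,P(X\in S\triangle S')}m}.$$

*Proof.* We may assume $d\ne0$. Let $p_b$ be the probability that an example votes in bin $b$. Then $|d_b|\le p_b$ and $\sum_bp_b\le P(X\in S\triangle S')$. Call a bin heavy if $p_b\ge C\Lambda/m$. The other bins carry at most $CK\Lambda/m\le C\xi$ of $\|d\|_1$.

By Chernoff's bound, except with probability $e^{-2\Lambda}/2$, every heavy bin receives $n_b\ge mp_b/2$ votes. Condition on such counts. The votes are then independent, and those in bin $b$ have mean $d_b/p_b$. Let $D=\sum_{\rm heavy}|d_b|$. Lem. C.2 and Cauchy–Schwarz give

$$\mathbb E\sum_{\rm heavy}d_bs_b\ \ge\ \sum_{\rm heavy}\frac{d_b^2}{|d_b|+400\sqrt{2p_b/m}}\ \ge\ \frac{D^2}{D+\zeta}.$$

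Let $\bar V_b$ be the mean vote. If $s_b\neq\mathrm{sign}(d_b)$, then $|\bar V_b-d_b/p_b|\ge|d_b|/p_b$. Therefore

$$0\le|d_b|-d_bs_b\le2p_b\,|\bar V_b-d_b/p_b|.$$

For heavy bins, these independent losses have sub-Gaussian norms at most $C\sqrt{p_b/m}$. Their sum is within $C\xi$ of its mean, except with probability $e^{-2\Lambda}/2$. The map $D\mapsto D^2/(D+\zeta)$ is $1$-Lipschitz, so restoring the light bins costs at most another $C\xi$. □

### C.3 Proof of Thm. 5.2 and the Upper Bounds in Thm. 5.1

There are at most $2N^2|\mathcal G|$ sign vectors, and they are independent of the audit sample. With probability at least $1-3\delta/4$, the following hold together:

- the conclusion of Lem. C.3 holds for every sign vector;
- every statistic in Step 2 is within $\xi$ of $\langle r,s\rangle$;
- every empirical drift mass is within $\varepsilon/2$ of its true value.

Call a candidate *bad* if $\|r(a,S,g)\|_1>3\varepsilon/4$ for some $g$.

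**Rejecting a bad candidate.** Suppose a bad candidate has a reference $S'$ with

$$\mathrm{MC}(a;S')\le\alpha\qquad\text{and}\qquad P(X\in S\triangle S')\le2\kappa+\varepsilon.\tag{C.1}$$

For the offending group, $\|d\|_1\ge\varepsilon/2$ and $\langle r(a,S,g),s\rangle\ge\langle d,s\rangle-\alpha$. By Lem. C.3, the candidate fails Step 2 provided

$$(2\alpha+C\xi)(\varepsilon/2+\zeta)<\varepsilon^2/4.$$

If $m$ is a large enough multiple of $A(\kappa)$, then $2\alpha+C\xi\le3\varepsilon/8$ and $(2\alpha+C\xi)\zeta<\varepsilon^2/16$. These two bounds imply the displayed inequality.

**Part (a).** The reference $S'=\emptyset$ satisfies (C.1) with $\kappa=1$, so no bad candidate passes. Rounding adds at most $1/(2K)\le\varepsilon/8$. The error on the selected stable region is thus at most $7\varepsilon/8$.

If the algorithm does not abstain, the selected drift mass satisfies $\varrho^2\le2m\varepsilon^3/C_{\rm rep}+\varepsilon^2/2$. For large $C_{\rm rep}$ and $C$, Lem. C.1 bounds the repair error by $\varepsilon/8$, except with probability $\delta/4$.

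**Part (b).** The valid candidate $(a^*,S^*)$ passes, because $\langle r(a^*,S^*,g),s\rangle\le\alpha$ for every sign vector. The selected candidate therefore has $\hat\rho\le\rho+\varepsilon/2$, and the algorithm does not abstain. Its true drift mass is at most $\rho+\varepsilon$. If all anchors agree, $S'=S^*$ satisfies (C.1) with $\kappa=\rho$. Otherwise take $S'=\emptyset$. In either case the selected candidate is not bad, and we conclude as in (a). □

**Upper bounds in Thm. 5.1.** Take $\delta=1/3$, so that $\Lambda\le C\ell L$, and apply Thm. 5.2. For the cap $\varepsilon^{-3}$, discard the list and apply Lem. C.1 with $R=\mathcal X$ and $N=1$. For a known region, keep the anchor on $S$ and apply Lem. C.1 to $S^c$. This uses $C(\rho^2\varepsilon^{-3}+\rho\ell\varepsilon^{-2})\le C\ell\rho^2\varepsilon^{-3}$ labels. □

### C.4 Proof of Thm. 5.3

An anchor with $\mathrm{MC}=0$ also has $\mathrm{MC}_2=0$, so the lower bounds follow from those of Thm. 5.1 at $\alpha=0$. The known-region bound and the cap are unchanged. For the remaining upper bounds we replace Steps 1 and 2.

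Fix a candidate, a reference, and a group. On the voting sample, let $\hat p_b$ be the empirical mass of $\{a\in B_b\}$, and let $\hat e_b$ be that of $\{a\in B_b\}\cap(S\triangle S')$. Put

$$\kappa':=\varepsilon+\sum_b\hat e_b,\qquad w_b:=\hat p_b+\frac{\hat e_b}{\kappa'}+\frac1K,\qquad\langle x,y\rangle_w:=\sum_b\frac{x_by_b}{w_b}.$$

Let $m\ge C\Lambda/\varepsilon^2$. With probability at least $1-\delta/8$, simultaneously for all pairs and bins, the two true masses are at most $2w_b$ and $2\kappa'w_b$, and $\kappa'\le P(X\in S\triangle S')+2\varepsilon$. Condition on such weights.

The promised candidate has $\|r\|_w^2\le2\,\mathrm{MC}_2^2\le\varepsilon^2/32$. Since $\sum_bw_b\le3$, a bad candidate has $\|r\|_w^2\ge3\varepsilon^2/16$ for some group.

Write $r=r(a,S,g)$ and $r'=r(a,S',g)$. Estimate $r+r'$ and $r-r'$ on two independent audit batches of size $k$, and let $H$ be the $w$-inner product of the two estimates. Then $\mathbb EH=\|r\|_w^2-\|r'\|_w^2$. Each example affects only one bin. In the coordinates $x_b/\sqrt{w_b}$, the two estimates therefore have covariances at most $8I/k$ and $2\kappa'I/k$. Hence

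$$\mathrm{Var}\,H\le C\,\frac{\|r\|_w^2+\|r'\|_w^2}k+\frac{16\kappa'K}{k^2}.$$

Use only those references for which $k\ge C(1+\sqrt{\kappa'K})/\varepsilon^2$, which is an observable condition. For them, Chebyshev's inequality gives

$$|H-\mathbb EH|\le\big(\varepsilon^2+\|r\|_w^2+\|r'\|_w^2\big)/100$$

with probability at least $3/4$. Medians of $C\Lambda$ independent copies satisfy all these bounds simultaneously with probability at least $1-\delta/8$.

Reject a candidate if one of its medians exceeds $\varepsilon^2/10$. The promised candidate is never rejected. A bad candidate is rejected by any usable reference with $\|r'\|_w^2\le\varepsilon^2/32$. The references chosen in App. C.3 satisfy this bound, and they are usable once $m\ge C\Lambda(\varepsilon^{-2}+\sqrt\kappa\,\varepsilon^{-5/2})$. The rest of that proof is unchanged, and $\Lambda\le C\ell$ at $\delta=1/3$. □

## D Lower Bounds

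### D.1 The Hard Instances

Put $\gamma:=C_1\varepsilon$, where the absolute constant $C_1\ge1$ is fixed in Lem. D.2. We may assume $\rho\le1/2$.

A *gadget* consists of:

- a set $U$ of at most 16 points, with a law $\pi$ and a *core* $U_0$ of mass at least $1/2$;
- a family $\mathcal G_0$ of at most three subsets of $U$, including $U$;
- a function $\beta$ and two lists $Z_1,Z_2$ of at most ten functions each, all with $L^1(\pi)$ norm at most $3$ and supremum norm at most $1/(16\gamma)$.

We require that, for an absolute $c_0>0$, all $f:U\to[0,\infty)$ and $t\in\mathbb R$ satisfy

$$\sum_{g\in\mathcal G_0}\Big(\big|\mathbb E_\pi[f\mathbf 1_g(\beta-t)]\big|+\sum_{z\in Z_1\cup Z_2}\big|\mathbb E_\pi[f\mathbf 1_gz]\big|\Big)\ge c_0\,\mathbb E_\pi[f\mathbf 1_{U_0}].\tag{D.1}$$

**From a gadget to a law.** Let $M=2^k$. Inputs are pairs $(j,u)$, where the *block* $j$ is uniform on $\{0,\dots,M-1\}$ and $u\sim\pi$ is independent of $j$. Split $[1/4,3/4]$ into $M$ equal intervals $I_j$ with centers $v_j$, then extend the two end intervals to cover $[0,1]$. Set

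$$\eta(j,u)=v_j+\gamma\beta(u)+\theta_j(u).$$

The groups are $\{j:\chi(j)=1\}\times g$, where $g\in\mathcal G_0$ and $\chi$ is a Walsh character of the binary digits of $j$. There are at most $3M$ of them.

Let $\nu_i$ be the law of $\pm\gamma z$, with a uniform sign and $z$ uniform in $Z_i$. We call its atoms the *ordinary values of world $i$*. Our priors have the form $\nu_i'=(1-p)\nu_i+p\,\omega_i$ with $p\le1/2$, and draws from $\omega_i$ are called *spikes*. Split the blocks into $T$ equal *batches*. Give each batch an independent uniform world $i\in\{1,2\}$, and draw its $\theta_j$ independently from $\nu'_i$. The *spike mass* is $M^{-1}\sum_{j\text{ a spike}}\mathbb E_\pi|\theta_j|$.

**Five gadgets.** Unless stated otherwise, $\beta=0$, $\mathcal G_0=\{U\}$, $U_0=U$, and the anchor is $a(j,u)=v_j$.

*Repair gadget.* $U$ is one point and $Z_1=Z_2=\{1\}$.

*Certificate gadget.* $U$ is one point, $Z_1=\{0\}$, $Z_2=\{1\}$, and $T=1$. The only candidate is $(a,\mathcal X)$. No promise is made in world 2.

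*Region gadget.* $U=\{\mathsf c,\mathsf d\}$ has masses $1-\rho$ and $\rho$. Take $U_0=\{\mathsf c\}$ and $Z_i=\{z_i\}$, with $z_i$ as in (2.1). For each of the $2^T$ assignments of worlds, list the region that omits $\mathsf d$ exactly in the blocks of world 1.

*List gadget.* Use the same $U,\pi,U_0$, with $\beta=(z_1+z_2)/2$ and $Z_1=Z_2=\{(z_1-z_2)/2\}$. The offset $\eta-v_j$ in each block is then $\gamma z_1$ or $\gamma z_2$. List all $2^M$ regions obtained by omitting $\mathsf d$ in some set of blocks.

Property (D.1) is immediate for the first two gadgets. For the next two it follows from $\mathbb E_\pi[f(z_1-z_2)]=f(\mathsf c)$, and their supremum bounds hold when $\rho\ge16\gamma$.

*Anchor gadget.* Let $U=\{\pm1\}^4$. Under $\pi$, the coordinates $u_3,u_4$ are independent and uniform. Given them, $u_1,u_2$ are independent with mean $u_3/2$. Put

$$\beta=u_1+u_2-u_3/2,\qquad\mathcal G_0=\{U,\{u_3=1\},\{u_4=1\}\},$$

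$$F_i=\mathrm{span}\{1,u_3,u_4,u_i,u_iu_3,u_iu_4\},\qquad i=1,2.$$

Let $Z_i$ be an orthonormal basis of $F_i^\perp$ in $L^2(\pi)$. For each assignment of worlds, list the anchor equal to $v_j+\gamma u_i$ in the blocks of world $i$, with stable region $\mathcal X$. Within such a block, all tests of this anchor lie in $F_i$. Both $\beta-u_i$ and the elements of $Z_i$ are orthogonal to $F_i$.

To verify (D.1), normalize $\mathbb E_\pi f=1$. The left side is at least $1$ when $|t|\ge4$. By compactness it remains to show that it never vanishes. If it vanished, then $f$, $fu_3$, and $fu_4$ would all lie in $F_1\cap F_2=\mathrm{span}\{1,u_3,u_4\}$. Inspecting the coefficient of $u_3u_4$ in $fu_3$ and $fu_4$ forces $f\equiv1$. The terms involving $\beta$ would then give $\mathbb E_\pi[u_3(\beta-t)]=0$. But this expectation equals $1/2$.

**Validity of the promise.** Consider the last three gadgets, or world 1 of the certificate gadget. One listed candidate has zero residual against every test in every block without a spike. Its error is at most the spike mass. Its drift mass is at most $\rho$, and is zero for the certificate and anchor gadgets.

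### D.2 Localizing the Error

Fix a predictor $q$. Let $f_{j,v}(u)$ be the density of $q(j,u)$ at $v$ with respect to a common dominating measure $\mu$. Define

$$e_j(\theta):=\sum_{g\in\mathcal G_0}\int_{I_j}\big|\mathbb E_\pi[f_{j,v}\mathbf 1_g\,(v_j-v+\gamma\beta+\theta)]\big|\,d\mu(v).$$

**Lemma D.1** (Levels cannot be merged)**.** *With $X=(j,u)$ random,*

$$P(q(X)\notin I_j)\le4M\big(3k\,\mathrm{MC}(q)+\mathbb E|\eta(X)-v_j|\big),\tag{D.2}$$

$$\frac1M\sum_je_j(\theta_j)\le9\,\mathrm{MC}(q).\tag{D.3}$$

*Proof.* Fix a dyadic length. For each $v$, choose a dyadic interval $J(v)$ of blocks of that length, and a number $\phi(v)\in[-1,1]$. The indicator $\mathbf 1\{j\in J\}$ is the average of $\chi(j)\chi(J)$ over the characters that are constant on dyadic intervals of this length. Also $\chi=2\cdot\mathbf 1\{\chi=1\}-1$. Hence, for each $g\in\mathcal G_0$,

$$\mathbb E\big[\mathbf 1\{j\in J(q)\}\,\mathbf 1_g(u)\,\phi(q)\,(Y-q)\big]\le3\,\mathrm{MC}(q).$$

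Let $j(v)$ be the index with $v\in I_{j(v)}$. Taking $J(v)=\{j(v)\}$, optimizing $\phi$, and summing over $g$ gives (D.3).

The blocks other than $j(v)$ split into $k$ dyadic intervals, one of each length, and each lies on one side of $j(v)$. Thus

$$\mathbb E[\mathrm{sign}(j-j(q))(Y-q)]\le3k\,\mathrm{MC}(q).$$

Finally, $\mathrm{sign}(j-j(q))(v_j-q)\ge\mathbf 1\{q\notin I_j\}/(4M)$, which gives (D.2). □

### D.3 No Learner Can Hedge Between the Worlds

Give the learner a Poisson number of examples, with mean $\lambda$ per block. Data from different blocks are then independent given the parameters. We identify $\theta$ with its rescaling $y_u:=\sqrt{\lambda\pi_u}\,\theta(u)$, and put $Q:=[-1,1]^U$.

All our priors satisfy $\|\theta\|_\infty\le1/16$, so $\eta\in[1/8,7/8]$. Let $P_y$ be the law of one block's data. Poisson laws of means $a,a',b$ satisfy $\int dP_a\,dP_{a'}/dP_b=e^{(a-b)(a'-b)/b}$. Applying this to the counts of zeros and ones at each point gives

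$$\int\frac{dP_y\,dP_{y'}}{dP_{y^0}}=\exp\Big(\sum_uc_u(y_u-y_u^0)(y'_u-y_u^0)\Big),\qquad c_u=\frac1{\eta^0_u(1-\eta^0_u)}\le10,\tag{D.4}$$

where $\eta^0$ is the label mean under $y^0$.

Say that the learner *errs* if it outputs a predictor with $\mathrm{MC}(q)>\varepsilon$, or if it abstains anywhere other than in world 2 of the certificate gadget.

**Lemma D.2** (Indistinguishable worlds force an error)**.** *There are absolute constants $C_1,M_0,c_1$ with the following property. Suppose that:*

1. *$M_0\le M\le c_1/(\varepsilon\ell)$;*
2. *both priors are supported on $Q$ and satisfy $\|\theta\|_\infty\le1/16$;*
3. *the expected spike mass is at most $\alpha/100$;*
4. *for each batch, the laws of its data in the two worlds are within total variation distance $10^{-4}$.*

*Then for every learner, with probability at least $0.45$, the spike mass is at most $\alpha$ and the learner errs.*

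*Proof.* The spike mass is at most $\alpha$ with probability at least $0.99$. On this event $\mathbb E|\eta-v_j|\le7\gamma$. Call $q$ *local* if $P(q(X)\notin I_j)\le1/4$. This property does not depend on the labels. If $c_1$ is small in terms of $C_1$, then (D.2) shows that every nonlocal predictor errs on this event.

**Every local predictor has many bad values.** Let $h_j:=P(u\in U_0,\ q\in I_j\mid j)$. For a local predictor the $h_j$ average at least $1/4$, so at least $M/8$ blocks have $h_j\ge1/8$. Use $|A+B|+|A-B|\ge|A|+|B|$, apply (D.1) with $t=(v-v_j)/\gamma$, and integrate over $I_j$. This gives

$$\sum_{z\in Z_1\cup Z_2}\big(e_j(\gamma z)+e_j(-\gamma z)\big)\ge c_0\gamma h_j.$$

Each of these $M/8$ blocks therefore has an ordinary value $\theta$, of world 1 or of world 2, with $e_j(\theta)\ge c_0\gamma/320$. Call such a value *bad*.

Say that the output is *exposed* under an assignment of worlds if one of the following holds:

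- it is a forbidden abstention;
- it is nonlocal;
- at least $M/16$ blocks have a bad value that is ordinary for their assigned world.

We have shown that every output is exposed under any given assignment or under its opposite.

**The true assignment is nearly independent of the output.** Given the data, the worlds of the batches are independent. By condition 4, we can couple them with a uniform assignment that is independent of the data and of the learner's randomness, so that each batch disagrees with probability at most $10^{-4}$. The output is exposed under the uniform assignment with probability at least $1/2$. Except with probability $0.01$, the two assignments disagree on at most $M/64$ blocks. When $T=1$, this means that they agree.

So with probability at least $0.49$, under the true assignment, the output is a forbidden abstention, is nonlocal, or has bad ordinary values in at least $3M/64$ blocks.

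**The data do not exclude the bad values.** Condition on the true assignment. Fix a block, let $\bar P$ be the mixture law of its data, and let $y^0$ be an ordinary value of its world. The prior mass of $y^0$ is at least $1/40$, so its posterior mass is at least $\frac1{40}\,dP_{y^0}/d\bar P$. By (D.4) and condition 2, $\mathbb E_{\bar P}[d\bar P/dP_{y^0}]$ is bounded by an absolute constant.

Markov's inequality and a union bound now give an absolute $c_2>0$ such that, with probability at least $1-10^{-4}$, every ordinary value of this block has posterior mass at least $c_2$. Except with probability $0.01$, this holds in all but $M/64$ blocks.

In the third case above, at least $M/32$ blocks thus take a bad value with posterior probability at least $c_2$. They do so independently, given the worlds, the data, and the learner's randomness. If $M_0$ is large, at least $c_2M/64$ of them take a bad value with conditional probability at least $0.99$. Then (D.3) gives

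$$9\,\mathrm{MC}(q)\ge\frac{c_2}{64}\cdot\frac{c_0\gamma}{320}.$$

Neither $c_0$ nor $c_2$ depends on $C_1$, so we can choose $C_1$ to make the right side exceed $9\varepsilon$. The total probability is at least $0.49-0.03\ge0.45$. □

In every application below, $M\lambda$ exceeds a large constant. The Poisson sample then contains at least $M\lambda/2$ examples with probability at least $0.99$. Under the conditions of Lem. D.2, it follows that

$$n^\star>M\lambda/2.\tag{D.5}$$

### D.4 Making the Worlds Indistinguishable

Consider the certificate, region, and anchor gadgets. Set $\kappa=\rho$ for the region gadget and $\kappa=1$ for the other two, and put

$$\tau:=\lambda\gamma^2/\sqrt\kappa.$$

**Lemma D.3** (Distance between the worlds)**.** *Suppose $\lambda\gamma^2\le\kappa/2$. Then $\nu_1,\nu_2$ are supported on $Q$, and the following hold.*

*(a) Without spikes, the $\chi^2$ divergence between the two laws of one block's data is at most $C\tau^2$.*

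*(b) Suppose also that $\lambda\min_u\pi_u\ge256$ and $C\ell^4\tau\le1$. Then there are priors satisfying condition 2 of Lem. D.2, with expected spike mass at most $C\ell^4\tau/\sqrt\lambda$, for which the two laws of each block's data are within total variation distance $\varepsilon^2$.*

*Proof.* Every ordinary value has $\|y\|_2^2\le2\lambda\gamma^2/\kappa\le1$, which gives the support claim. We next show that every twice continuously differentiable function $f$ on $Q$ satisfies

$$\Big|\int f\,d(\nu_1-\nu_2)\Big|\le C\tau\sup_Q\|\nabla^2f\|.\tag{D.6}$$

Both measures are symmetric, so we may replace $f$ by its even part, whose gradient vanishes at $0$. When $\kappa=1$, (D.6) follows from Taylor's theorem and $\|y\|_2^2\le2\tau$. For the region gadget, $\nu_i$ is uniform on $\pm y^{(i)}$, where

$$\|y^{(1)}-y^{(2)}\|_2\le\gamma\sqrt{2\lambda},\qquad\|y^{(i)}\|_2\le\gamma\sqrt{2\lambda/\kappa}.$$

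Integrating the gradient along the segment from $y^{(1)}$ to $y^{(2)}$ gives (D.6), since the product of these two bounds is $2\tau$.

(a) Let $\bar P_1,\bar P_2$ be the two mixtures, and let $y^0$ be an atom of $\nu_1$. Then $\bar P_1\ge P_{y^0}/20$, so

$$\chi^2(\bar P_2\|\bar P_1)\le20\int\frac{(d\bar P_1-d\bar P_2)^2}{dP_{y^0}}.$$

The last integral is the kernel (D.4) integrated against $(\nu_1-\nu_2)^{\otimes2}$. The fourth derivatives of this kernel are bounded on $Q\times Q$ by an absolute constant. Applying (D.6) in each argument gives $C\tau^2$.

(b) Let $D=\lceil C\ell\rceil$. By (D.6) and Markov's polynomial bound in each coordinate, the functional $f\mapsto\int f\,d(\nu_1-\nu_2)$ has norm at most $CD^4\tau$ on polynomials of degree at most $D$, equipped with the supremum norm on $Q$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\omega$ on $Q$ with total variation at most $CD^4\tau$.

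The functional vanishes on constants, so $\omega_+$ and $\omega_-$ have the same mass $h\le1$. Define

$$\nu_1':=\frac{\nu_1+\omega_-}{1+h},\qquad\nu_2':=\frac{\nu_2+\omega_+}{1+h}.$$

These priors have the same moments through degree $D$. Every point of $Q$ has $\|\theta\|_\infty\le1/16$ and $\mathbb E_\pi|\theta|\le4/\sqrt\lambda$. This gives condition 2 and the bound on the spike mass.

Expand (D.4) with $y^0=0$ as a power series. The terms of degree at most $D$ cancel, so the new mixtures satisfy

$$\int\frac{(d\bar P_1-d\bar P_2)^2}{dP_0}\le4\sum_{t>D}\frac{160^t}{t!}\le\varepsilon^4.$$

Cauchy–Schwarz gives the bound on total variation. □

### D.5 Proof of the Lower Bounds in Thm. 5.1

Let $\bar M$ be the largest power of two not exceeding $c_1/(\varepsilon\ell)$. For small $\varepsilon$, we have $\bar M\ge M_0$, and there are at most $3\bar M\le1/\varepsilon$ groups. In each construction the law of $X$ is fixed and can be revealed to the learner. We bound the terms of $\Psi$ separately.

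**Repair term.** Use the repair gadget with $M=\bar M$, $\lambda=\gamma^{-2}$, and no spikes. Its two worlds coincide, so Lem. D.2 applies at a Poisson sample size of order $\varepsilon^{-3}/\ell$.

Now build this instance for accuracy $\varepsilon/\rho$ and place it, together with its groups, on a drift region of mass $\rho$. Let the stable region be one extra point with $a=\eta=0$. Both the error and the sampling intensity are multiplied by $\rho$. Hence

$$n^\star\ge\frac c\rho\cdot\frac{(\rho/\varepsilon)^3}\ell=\frac{c\rho^2}{\varepsilon^3\ell}$$

whenever $\rho\ge C\varepsilon$. This applies to all four problems. When $\rho<C\varepsilon$, the repair term is dominated by the audit terms.

**Audit terms.** Use the region gadget for an unknown region. Use the anchor gadget for an unknown anchor, and for certified output with $N\ge2$. In these cases let $T$ be the largest power of two not exceeding $\min\{\log_2N,\bar M\}$. For certified output with $N=1$, use the certificate gadget and $T=1$.

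Take $M=\bar M$, no spikes, and

$$\lambda=c\gamma^{-2}\min\Big\{\kappa,\sqrt{\kappa T/\bar M}\Big\}.$$

By Lem. D.3(a), the $\chi^2$ divergence for a batch is at most $(1+C\tau^2)^{\bar M/T}-1$. This is small enough for condition 4 of Lem. D.2 when $c$ is small. Then (D.5) gives

$$n^\star\ge c\,\varepsilon^{-2}\min\Big\{\kappa\bar M,\sqrt{\kappa T\bar M}\Big\}\ge\frac c{\varepsilon^2\ell},\tag{D.7}$$

where the second step uses $\kappa\ge\varepsilon$.

If $T\le\kappa\bar M$, the minimum equals $\sqrt{\kappa T\bar M}$, which is at least $T$. Otherwise we are in the unknown-region problem, and $\sqrt{\kappa T\bar M}\le T$. In that case, if $T\ge M_0$, use the list gadget with $M=T$ blocks, one batch, no spikes, and $\lambda=\gamma^{-2}$. It has $2^T\le N$ candidates and its worlds coincide, so $n^\star\ge cT/\varepsilon^2$. If $T<M_0$, use the last bound in (D.7). In every case,

$$n^\star\ge\frac c{\varepsilon^2\ell}\Big(T+\sqrt{\kappa T\bar M}\Big)\ge\frac c{\ell^2}\min\Big\{\frac1{\varepsilon^3},\ \frac L{\varepsilon^2}+\frac{\sqrt{\kappa L}}{\varepsilon^{5/2}}\Big\}.$$

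**Tolerance term.** Let $\alpha>0$. Use the region, anchor, or certificate gadget as above, with $M=\bar M$, $T=1$, and

$$\lambda=\frac{c\,\kappa\alpha^2}{\ell^8\gamma^4}.$$

Then $\bar M\lambda$ has order $\kappa\alpha^2/(\varepsilon^5\ell^9)$. If $\lambda\min_u\pi_u<256$, then $\bar M\lambda\le C\bar M/\kappa\le C/(\varepsilon^2\ell)$, and (D.7) already gives a bound of this order.

Otherwise, since $\alpha\le\gamma$, all hypotheses of Lem. D.3(b) hold for small $c$. The expected spike mass is at most $C\ell^4\gamma^2\sqrt{\lambda/\kappa}\le\alpha/100$. The two worlds are within total variation distance $\bar M\varepsilon^2\le10^{-4}$. So (D.5) gives

$$n^\star\ge\frac{c\,\kappa\alpha^2}{\varepsilon^5\ell^9}.$$

The largest of the three bounds is at least $c\ell^{-9}\Psi$. □

### D.6 Proof of Cor. 5.4

For the upper bounds, keep each source example with probability equal to its density ratio divided by $W$. The retained examples are independent draws from the target law, and each example is retained with probability $1/W$. Thus $CWn$ source examples yield at least $n$ target examples with probability at least $0.99$. Run the learner with $\delta=1/4$, and abstain if too few examples are retained.

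For the lower bounds, let the source put mass $1/W$ on the target law and the rest on one extra point with label $0$. This divides the Poisson intensity of informative examples by $W$, and the proofs above are otherwise unchanged. □
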